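# DyadicUncertainty: Tight Limits on Diversifying Uncertain Nodes in One-Dimensional Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a learner gain by diversifying its most uncertain nodes? In each of $T$ rounds, ScatterSample (Dai et al., 2022) keeps the $rB$ most uncertain of about $N$ nodes, clusters them, and labels $B$ representatives. We determine how far this can be improved by any choice among the same candidates, in two noiseless one-dimensional Gaussian models.

Let $\alpha=rB/N$, and assume $T\le B$, $BT\le N/4$ and $\alpha\le\log^{-4}B$. For a Brownian field on a path with worst-case initial labels, the optimal mean squared error is
$$\Theta\!\left(\frac{1}{T\min\{B,\ e^{\Theta(\alpha^2T^3)}\}}\right).$$
It is attained by DyadicUncertainty, a simple rule that deliberately labels off center. ScatterSample's rule, with exact $k$-means, odd $r$ and $B$ a power of two, can be worse by a factor $B^{1-o(1)}$.

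We also study the clustered Gaussian-kernel model of Dai et al., with equally spaced nodes, large bandwidth and large separation. For $2\le r\le B$, the largest factor by which any rule can reduce the labeling cost of uncertainty sampling, at equal leading-order error, is $\Theta(\min\{r,\sqrt{r\log B}\})$.

## 1 Introduction

How many uncertain nodes must a learner consider before diversification pays off? Labeling the $B$ most uncertain nodes of a graph, a rule called MaxUncertainty, often spends a whole batch in one small region. ScatterSample [DIA+22] counters this with a module called DiverseUncertainty. It keeps $rB$ uncertain candidates, clusters their propagated features, and labels the nodes nearest the $B$ centers. Dai et al. report label savings of up to 50% over their baselines.

They also give a theorem for a one-dimensional Gaussian process (GP) on separated clusters: the error ratio of MaxUncertainty to diversified sampling grows at least linearly in the kernel bandwidth. That theorem concerns an idealized rule that can label every cluster. The implemented algorithm can only label candidates, and the theorem does not say what this restriction costs.

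**Challenges of analyzing the candidate set.** Two difficulties arise over several rounds.

- *Challenge 1:* Each batch changes the ranking that produces the next candidates. A lower bound must cover rules that plan ahead.
- *Challenge 2:* Cluster centers represent the current candidates well, but they can leave all later candidate sets concentrated in a few regions.

**Our approach.** For lower bounds, we arrange regions in a staircase of slightly different uncertainties, so that each step hides the steps below it. For the matching upper bound, we choose labels that make many regions *equally* uncertain. Those regions later enter the candidate set together.

**Our Contributions.** The first two results concern a noiseless Brownian field on a path with worst-case initial labels. They assume $T\le B$, $BT\le N/4$ and $\alpha=rB/N\le\log^{-4}B$.

- **Tight limit:** The best achievable error is that of $\min\{B,e^{\Theta(\alpha^2T^3)}\}$ well-placed labels per round (Theorem 5.1). With $O(N/T^{3/2})$ candidates, a batch is worth only a constant number of labels.
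- **Improved rule:** DyadicUncertainty attains this limit. For odd $r$ and $B$ a power of two, it can beat DiverseUncertainty with exact $k$-means by a factor $B^{1-o(1)}$ (Theorem 5.3 and Corollary 5.4).
- **Ceiling on label savings:** Consider the clustered model of Dai et al., with equally spaced nodes, large bandwidth and separation, and $2\le r\le B$. At equal leading-order error, no rule saves more than a factor $O(\min\{r,\sqrt{r\log B}\})$ over MaxUncertainty. DiverseUncertainty attains this on an explicit example (Theorem 5.5).

## 2 Related Work

We review filtered batch selection, its existing theory, and the ideas on which we draw.

**Filtering and diversifying:** The redundancy of top-$B$ batches is well known [KvAG19]. Diversifying an uncertainty shortlist appears in [WIB15, Zhd19, CDG+21, DIA+22], and is used with GP posterior variance in [VWD+26]. Besides [DIA+22], the closest analysis is that of Citovsky et al. [CDG+21]. They bound the gain from diversification for linear classifiers, but their analyzed variant samples from a margin band instead of keeping the top-ranked points. We know of no earlier matching bounds relating shortlist size, pool size and number of rounds.

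**Greedy and batch design:** Sequential uncertainty sampling in a noiseless GP is a greedy reduced basis method, with rates governed by Kolmogorov widths [DPW13]. Reich et al. [RUV24] extend such rates to batches of top-scoring elements. Gentile et al. [GWZ24] analyze stagewise greedy batch active learning, and Mussmann [Mus26] gives a tight approximation ratio for myopic Bayesian linear regression. These works analyze particular algorithms. Our lower bounds cover every rule confined to a shortlist.

**Gaussian fields and interval splitting:** Gaussian fields are a standard model for active learning on graphs [ZLG03, JH12]. On a path, uncertainty sampling splits the longest intervals, as in Kakutani's procedure [Kak76]. The distinction between commensurable and incommensurable lengths is familiar there [Smi20], and choosing a short dyadic number in an interval is familiar from arithmetic coding. We use such choices to *create* commensurability within the candidate set.

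## 3 Preliminaries

**Problem Statement.** Node labels are noiseless values of a centered GP with known covariance. The uncertainty of a node is its posterior variance, which gives the same ranking as Gaussian entropy. An initial set $S_0$ is labeled.

In each of $T$ rounds, the *candidates* are the $M=rB$ most uncertain unlabeled nodes, or all unlabeled nodes if fewer remain. The positive integer $r$ is the *sampling redundancy*. Our results hold for every way of breaking ties.

**Filtered rules.** A *filtered rule* labels at most $B$ candidates per round. It may be randomized, know the whole instance, and use unlimited computation.

*DiverseUncertainty* computes an optimal $B$-means clustering of the candidate features and labels the candidate nearest each center. Thus we analyze the objective that the implementation in [DIA+22] approximates with $k$-means++. *MaxUncertainty* is the case $r=1$.

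Logarithms are to base two, and $c,C$ denote positive absolute constants.

### 3.1 Gaussian fields on a path

In the *path model*, the nodes are $0,\dots,N$. Node $v$ has feature $v/N$, and its label is the value of a standard Brownian motion there. Averaging over neighbors leaves interior features unchanged. We always take $0,N\in S_0$.

Consecutive labeled nodes bound a *gap*. Given the labels, the gaps carry independent Brownian bridges. In a gap of length $L$, a node at distance $y$ from the midpoint has variance
$$\sigma^2=\frac1N\left(\frac L4-\frac{y^2}{L}\right).\tag{1}$$
The mean squared error is therefore
$$\mathrm{MSE}=\frac1N\sum_v\sigma^2(v)=\frac1{6N^2}\sum_{\text{gaps}}(L^2-1).\tag{2}$$
A gap is *touched* if it contains a candidate, and *cut* if it receives a label.

## 4 Proposed method: DyadicUncertainty

DyadicUncertainty keeps ScatterSample's candidate set and replaces its clustering step.

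### 4.1 Selecting the gaps

The rule places one label in each touched gap. If more than $B$ gaps are touched, it takes the $B$ longest.

### 4.2 Aligning the gap lengths

Cutting gaps at their midpoints preserves the ratios between their lengths. Gaps that became candidates at different times will then do so again. We instead move lengths toward the form $a2^v$ with $a$ small. Each scale has few such lengths, so many gaps come to share one.

> **Algorithm 1: DyadicUncertainty (one round)**
>
> 1. Find the candidates and the $k$ touched gaps.
> 2. For each of the $\min\{B,k\}$ longest touched gaps, let $L$ be its length. Call a candidate *eligible* if its offset from the left end lies in $[L/3,2L/3]$.
> 3. In each such gap, label the eligible candidate whose offset is divisible by the largest power of two.

For example, suppose $L=100$ and the candidates have offsets $45,\dots,55$. The center gives two pieces of length $25\cdot2$. Algorithm 1 chooses offset $48$, giving lengths $3\cdot16$ and $13\cdot4$.

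## 5 Theoretical analysis

This section states the results. Complete proofs are in the appendices.

### 5.1 Analysis setup

For the path model, put $\alpha=M/N$. Our worst-case results assume
$$B\ge2,\qquad 1\le T\le B,\qquad BT\le N/4,\qquad \alpha\le(\log B)^{-4}.\tag{A}$$
These conditions describe large batches, a limited budget and a selective filter.

The *cluster model* is the one-dimensional setting of [DIA+22] with equally spaced nodes. Cluster $i$ has an integer radius $n_i\ge1$ and features $c_i+j$ for integers $|j|\le n_i$. The centers $c_i$ are at least $\delta$ apart and form $S_0$. The kernel is $\exp(-(x-x')^2/2\theta)$, and MSE is the average posterior variance.

### 5.2 Filtered rules vs DyadicUncertainty

By (1), if one gap is longer than another by a factor $1+1/T$, about a $T^{-1/2}$ fraction of its nodes outrank the whole shorter gap. Divide the path into $T$ groups of gaps with lengths staggered in this way. Each group then has about $N/T^{3/2}$ nodes that outrank all later groups. This explains the quantity $\alpha^2T^3$.

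**Theorem 5.1.** *Consider the path model under (A).*

*(i) There is an initial set from which every filtered rule has, after $T$ rounds,*
$$\mathrm{MSE}\ \ge\ \frac{c}{T\min\{B,\exp(C\alpha^2T^3)\}}.$$

*(ii) From every initial set, DyadicUncertainty has, after $T$ rounds,*
$$\mathrm{MSE}\ \le\ \frac{C}{T\min\{B,\exp(c\alpha^2T^3)\}}.$$

Without a filter, the optimal worst-case error is $\Theta(1/(BT))$. Within (A), as $B\to\infty$, a filtered rule can retain this order exactly when
$$r=\Omega\!\left(\frac{N\sqrt{\log B}}{B\,T^{3/2}}\right).$$
The necessary redundancy therefore grows with the unlabeled pool. The same obstruction appears with random initial labels.

**Proposition 5.2.** *In the path model, put each interior node in $S_0$ independently with probability $p$. Suppose $\alpha^2T^3\le c$ and $CT\log(2T)\le pN\le N/(CT)$. The expected initial MSE is at most $1/(pN)$. With probability at least $3/4$, every filtered rule still has $\mathrm{MSE}\ge c/(pN)$ after $T$ rounds.*

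### 5.3 DiverseUncertainty vs DyadicUncertainty

Labeling cluster centers can reproduce the staircase at every smaller scale. The exponent $\alpha^2T^3$ then falls to its cube root.

**Theorem 5.3.** *Consider the path model under (A).*

*(i) If $r$ is odd and $B$ is a power of two, there is an initial set from which DiverseUncertainty has, after $T$ rounds,*
$$\mathrm{MSE}\ \ge\ \frac{c}{T\min\{B,\exp(C\alpha^{2/3}T)\}}.$$

*(ii) For $r=1$, MaxUncertainty has $\mathrm{MSE}\le C/(T\min\{B,\exp(c\alpha^{2/3}T)\})$ after $T$ rounds, from every initial set.*

**Corollary 5.4.** *In the path model, let $B\to\infty$ through powers of two, with $r$ odd and $1/B\le\alpha\le\log^{-4}B$. Take $T=\lceil C_0\alpha^{-2/3}\log^{1/3}B\rceil$ for a sufficiently large constant $C_0$. For some initial set,*
$$\frac{\mathrm{MSE}(\text{DiverseUncertainty})}{\mathrm{MSE}(\text{DyadicUncertainty})}\ \ge\ B\exp\!\big(-O(\log^{1/3}B)\big).$$

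Indeed, (A) holds for large $B$. Theorem 5.1(ii) bounds the denominator by $O(1/(BT))$, and Theorem 5.3(i) bounds the numerator from below.

This compares the two dynamic sampling rules from a common starting set. We do not claim that ScatterSample's own initialization produces that set.

### 5.4 MaxUncertainty vs filtered rules on clusters

With $r$ times as many candidates, one might hope to save a factor $r$ in labels. In the cluster model this is impossible once $r\gg\log B$. We charge every rule $B$ labels per round.

**Theorem 5.5.** *Let $2\le r\le B$ and $s=\min\{r,\sqrt{r\log B}\}$. In the cluster model, fix the radii, take $\theta$ sufficiently large, and then take $\delta$ sufficiently large. The implicit constants below depend only on the radii.*

*(i) For all radii, all $T$, and every run of a filtered rule with redundancy $r$, MaxUncertainty needs at most $(2s+5)T$ rounds to reach an MSE at most $O(\theta^{-2})$ above that rule's MSE after $T$ rounds.*

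*(ii) For some radii, DiverseUncertainty has MSE $O(\theta^{-2})$ after one round, while MaxUncertainty has MSE $\Omega(\theta^{-1})$ after any number of rounds below $s/12$.*

The initial MSE has order $\theta^{-1}$. So $\Theta(s)$ is the largest possible saving for a prescribed leading-order reduction of the error, however smooth the GP is.

## 6 Conclusion

We determined the limits of choosing among the most uncertain nodes in two noiseless one-dimensional models.

- On a path, under (A) and with worst-case initial labels, the best effective batch size is $\min\{B,e^{\Theta(\alpha^2T^3)}\}$.
- DyadicUncertainty attains it, while cluster centers can lose a factor $B^{1-o(1)}$.
- In the setting of Theorem 5.5, the largest label saving is $\Theta(\min\{r,\sqrt{r\log B}\})$.

Higher dimensions, noisy labels and trained GNN classifiers remain open.

## Appendix A: Basic estimates

By (1), the largest variance in a gap of length $L$, multiplied by $N$, lies in $[L/4-1/(4L),\,L/4]$. It is strictly increasing in $L$. Hence every touched gap is at least as long as every untouched gap.

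**Lemma A.1.** *Let $1\le L'\le L$ be integers and $D=\sqrt{L(L-L')}$.*

*(a) If $D\ge2$, a gap of length $L$ has at least $D/2$ nodes that are strictly more uncertain than every node in every gap of length at most $L'$.*

*(b) If $L\le3L'/2$, at most $D+3$ of its nodes are at least as uncertain as the most uncertain node of a gap of length $L'$.*

*Proof.* For (a), it suffices that $4y^2<D^2$. This open interval contains at least $D-1\ge D/2$ nodes. For (b), it is necessary that $4y^2\le D^2+L/L'$. This interval contains at most $D+\sqrt{3/2}+1$ nodes. ∎

**Lemma A.2 (staircase).** *Split the unlabeled nodes into groups $1,\dots,J+1$. Suppose that for each $i\le J$, while groups $i,\dots,J+1$ have received no label, group $i$ has $M$ nodes strictly more uncertain than all nodes of later groups. Then for $t\le J$, the first $t$ rounds of any filtered rule place labels only in groups $1,\dots,t$.*

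*Proof.* By induction, groups $t,\dots,J+1$ have received no label before round $t$. So no node of a group after $t$ is a candidate in that round. ∎

We also use two consequences of (2).

**Budget bound.** Start from $S_0=\{0,N\}$. Under (A), any $BT$ labels leave $n\le2BT\le N/2$ gaps. By Cauchy–Schwarz,
$$\mathrm{MSE}\ge\frac{N^2/n-n}{6N^2}\ge\frac1{16BT}.\tag{3}$$

**Filler bound.** Divide a stretch of length at least $N/2$ into gaps of length $\ell$, where $2\le\ell\le N/2$, and at most one shorter gap. Call this a *filler of spacing $\ell$*. It has at least $N/(4\ell)$ full gaps. While it receives no label,
$$\mathrm{MSE}\ge\frac{N}{4\ell}\cdot\frac{\ell^2-1}{6N^2}\ge\frac{\ell}{32N}.\tag{4}$$

## Appendix B: Lower bounds on the path

### B.1 Proof of Theorem 5.1(i)

Put $G=\lceil2^{11}\alpha^2T^3\rceil$. If $B<16$ or $2^G>\sqrt B$, then $B\le16\exp(C\alpha^2T^3)$ and (3) proves the claim. Assume therefore that $B\ge16$ and $2^G\le\sqrt B$.

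We have $G\le T$. Otherwise $G\ge2$, so $G\le2^{12}\alpha^2T^3<2^{12}\alpha^2G^3$. This gives the contradiction
$$1<2^{12}\alpha^2G^2\le2^{10}(\log B)^{-6}<1.$$

Set $q=\lceil T/G\rceil$. Then $q\le\min\{T,2T/G\}$, and the choice of $G$ gives
$$16\alpha Gq^{3/2}\le1.\tag{5}$$
Let $h=\lfloor N/(2Gq^22^G)\rfloor$. By (5) and $q\le B$, the quantity inside the floor is at least $8M/(\sqrt q\,2^G)\ge8$. Thus $h\ge8$ and $h\ge N/(4Gq^22^G)$.

For $g=0,\dots,G-1$, put $u_g=2^{G-1-g}h$. For each $g$ and each $a=2q,2q-1,\dots,q+1$, create a group of $2^g$ gaps of length $au_g$. Order the groups by decreasing gap length. Their total length is at most $Gq^22^Gh\le N/2$. Make the rest of the path a filler of spacing $qh$, which is the last group.

Every gap after group $(g,a)$ has length at most $(a-1)u_g$. By Lemma A.1(a) and (5), the number of nodes in this group that outrank all later groups is at least
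$$2^g\cdot\tfrac12u_g\sqrt a\ \ge\ 2^{G-2}h\sqrt q\ \ge\ \frac{N}{16Gq^{3/2}}\ \ge\ M.$$
There are $Gq\ge T$ groups before the filler. By Lemma A.2 the filler receives no label, so (4) gives
$$\mathrm{MSE}\ge\frac{qh}{32N}\ge\frac1{256\,T2^G}.$$
Finally, $2^G\le2\min\{B,\exp(C\alpha^2T^3)\}$. ∎

### B.2 Proof of Proposition 5.2

A node's variance is at most $1/N$ times its distance to the nearest label on its left. This distance has mean at most $1/p$, which proves the first claim.

Generate the gap lengths from left to right as independent geometric variables of mean $1/p$. By Markov's inequality, the first $n=\lfloor pN/8\rfloor$ gaps fit in the path with probability at least $7/8$.

Put $\ell=\lceil1/p\rceil$ and $u=\lfloor\ell/(2T)\rfloor$. For $C$ large, $p\le1/2$ and $u\ge4$. Define
$$I_0=(\ell/2,\ell],\qquad I_i=(\ell+(i-1)u,\ \ell+iu]\quad(1\le i\le2T).$$
Each length up to $2\ell$ has probability $\Omega(p)$. Apply Chernoff's inequality and a union bound, using $pN\ge CT\log(2T)$. With probability at least $7/8$, the first $n$ lengths include $\Omega(n)$ in $I_0$ and $\Omega(n/T)$ in every other $I_i$.

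Suppose both events hold, and let $i\ge2$. By Lemma A.1(a), the gaps with lengths in $I_i$ contain
$$\Omega\big((n/T)\sqrt{\ell u}\big)=\Omega(N/T^{3/2})$$
nodes that outrank all gaps of length at most $\ell+(i-2)u$. For $c$ small, this count is at least $M$.

So if all initial gaps of length at most $\ell+iu$ are uncut before a round, those of length at most $\ell+(i-2)u$ are uncut after it. Starting from $i=2T$, the gaps in $I_0$ survive $T$ rounds. By (2), they contribute $\Omega(n\ell^2/N^2)=\Omega(1/(pN))$. ∎

### B.3 Proof of Theorem 5.3(i)

By (3), we may assume $B\ge16$, so $\alpha\le1/256$. Put
$$q=\min\{T,\lfloor(32\alpha)^{-2/3}\rfloor\},\qquad G=\lceil T/q\rceil\le1+C\alpha^{2/3}T.$$
If $2^G>\sqrt B$, then (3) again suffices. Assume $2^G\le\sqrt B$, so that $2^G$ divides $B$.

Let $h=\lfloor N/(8q^22^G)\rfloor$. Since $32\alpha q^{3/2}\le1$, the quantity inside the floor is at least $4M/(\sqrt q\,2^G)\ge4$. Thus $h\ge4$ and $h\ge N/(16q^22^G)$. For $0\le g\le G$ and $q<a\le2q$, define the integers
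$$L_{g,a}=r+(G-g)M2^{-g}+2^{G-g}ha.$$
For $g<G$ they satisfy
$$L_{g,a}=2L_{g+1,a}+M2^{-g}-r.\tag{6}$$

Start with one gap of each length $L_{0,a}$. Their total length is at most
$$2qGM+2^{G+1}hq^2\le\tfrac1{10}\alpha^{1/3}N\log B+N/4\le N/2.$$
Make the rest of the path a filler of spacing $qh$.

Index the first $Gq$ rounds by $(g,a)$, with $g$ increasing from $0$ and, for each $g$, $a$ decreasing from $2q$. We claim that before round $(g,a)$, the initial gap with index $a'$ consists of gaps of length $r$ together with:

- $2^g$ gaps of length $L_{g,a'}$, if $a'\le a$;
- $2^{g+1}$ gaps of length $L_{g+1,a'}$, if $a'>a$.

We also claim that the filler is uncut. Both claims hold initially. Assume them before round $(g,a)$.

**The candidates.** Write $L=L_{g,a}$ and $u=2^{G-g}h$. Then $L\ge qu$. There are $2^g$ gaps of length $L$, and all other gaps have length at most $L-u$. By Lemma A.1(a), the gaps of length $L$ contain at least
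$$2^{g-1}u\sqrt q\ge N/(32q^{3/2})\ge M$$
nodes that outrank all other gaps. Hence they contain all candidates.

Put $w=M2^{-g}$, a multiple of $r$. Since $r$ is odd, (6) shows that $L-w$ is odd. So the $w$ central nodes of each gap of length $L$ form a symmetric set and strictly outrank its other nodes. These $2^g$ runs of $w$ nodes are exactly the candidates.

**The clustering.** A cluster of $b$ distinct integers has $k$-means cost at least $(b^3-b)/12$, with equality exactly when the integers are consecutive. This function is strictly convex for $b\ge0$, and the runs are not adjacent. The unique optimal clustering therefore divides each run into blocks of $r$ consecutive nodes.

Since $r$ is odd, the block centers are nodes, and they are labeled. In each gap, the two outer pieces have length $(L-w+r)/2=L_{g+1,a}$, and the inner pieces have length $r$. This proves the induction step.

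Since $Gq\ge T$, the filler survives $T$ rounds. By (4), $\mathrm{MSE}\ge qh/(32N)\ge1/(512\,T2^G)$. Finally, $2^G\le2\min\{B,\exp(C\alpha^{2/3}T)\}$. ∎

## Appendix C: Upper bounds on the path

Call a filtered rule *spreading* if, whenever $k$ gaps are touched, it cuts exactly the $\min\{B,k\}$ longest, each into pieces of at most $2/3$ its length. MaxUncertainty is spreading, because it labels a central node of every touched gap.

Write $\operatorname{odd}(L)$ for the largest odd divisor of $L$.

**Lemma C.1.** *DyadicUncertainty is well defined and spreading. Suppose it cuts a gap of length $L$ containing $w$ candidates. Then both pieces have odd part at most $\operatorname{odd}(L)$, and the left piece has odd part at most $4L/w$.*

*Proof.* By (1), the candidates in the gap form an interval containing a central node. This interval either lies in the middle third or contains all nodes of the middle third. The middle third has at least $(L-1)/3\ge w/3$ nodes. So the eligible offsets form a nonempty interval of at least $w/3$ integers, and the rule is well defined and spreading.

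The chosen offset $j$ is consequently divisible by a power of two exceeding $w/6$. Since $j\le2L/3$, we get $\operatorname{odd}(j)\le4L/w$.

Now write $L=a2^v$ with $a$ odd. If $v=0$, both pieces are shorter than $a$. If $v\ge1$, the midpoint is eligible. In an interval of integers, only one member is divisible by the largest power of two that occurs. So either $j=L/2$ or $2^v$ divides $j$. In both cases, $j$ and $L-j$ have odd part at most $a$. ∎

Fix $K=3\alpha^{-1/2}$. Call a gap *aligned* if $\operatorname{odd}(L)\le K$. Call a touched gap *wide* if $w\ge4L/K$, and *productive* if it is wide and not aligned.

By Lemma C.1, the pieces of an aligned gap are aligned. Cutting a productive gap makes at least a third of it aligned. Thus, over an entire run of DyadicUncertainty,
$$\text{the productive gaps that are cut have total length at most }3N.\tag{7}$$

For real $\ell\ge1$, *epoch $\ell$* consists of the rounds that start with the longest gap in $(\ell,3\ell/2]$.

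**Lemma C.2.** *For a spreading rule, epoch $\ell$ has at most $N/\ell$ rounds, and also at most*
$$1+\frac{6N}{\ell B}+3\alpha^{-2/3}\tag{8}$$
*rounds. For DyadicUncertainty, it has at most*
$$1+\frac{6N}{\ell B}+12\alpha^{-1/2}+12^{1/3}\left(\frac{W_\ell}{M}\right)^{2/3}\tag{9}$$
*rounds, where $W_\ell$ is the total length of the productive gaps cut in the epoch.*

*Proof.* Call gaps longer than $\ell$ *active*. There are at most $N/\ell$ at the start of the epoch, and no cut creates another. Each round cuts a longest gap, which proves the first bound.

In every round but the last, an active gap survives, so only active gaps are cut. At most $6N/(\ell B)$ of these rounds cut $B/6$ or more gaps. Call the other non-last rounds *regular*.

Let $H_t$ be the longest gap length before round $t$, and put $\Delta_t=H_t-H_{t+1}$. In a regular round, all touched gaps are cut. So the longest surviving gap is untouched and has length $H_{t+1}>\ell$. There are therefore exactly $M$ candidates, and all touched lengths lie in $[H_{t+1},H_t]$. By Lemma A.1(b), each touched gap holds at most $\sqrt{3\ell\Delta_t/2}+3$ candidates.

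Suppose that in each of $R$ regular rounds we mark $k_t$ touched gaps that together hold at least $3M/4$ candidates. Since $3k_t\le B/2\le M/2$,
$$M/4\le k_t\sqrt{3\ell\Delta_t/2}.\tag{10}$$
Let $W$ be the total length of the marked gaps. Then $\sum k_t\le W/\ell$ and $\sum\Delta_t\le\ell/2$. Hölder's inequality gives
$$R\le\left(\frac{24\ell}{M^2}\right)^{1/3}\sum_tk_t^{2/3}\Delta_t^{1/3}\le12^{1/3}\left(\frac WM\right)^{2/3}.\tag{11}$$
Marking all touched gaps gives $W\le N$ and proves (8). By (10), it also shows that $\Delta_t>0$ in every regular round.

For (9), divide the regular rounds into three types.

1. *An aligned gap is touched.* At most $K$ aligned lengths lie in $(\ell,3\ell/2]$, since each odd part contributes at most one. The intervals $[H_{t+1},H_t]$ have positive length and disjoint interiors, so each aligned length lies in at most two of them. There are at most $2K$ such rounds.
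2. *Gaps that are not wide hold more than $M/4$ candidates.* These gaps have total length at least $MK/16$, and all are cut. Active gaps are disjoint, so there are at most $16N/(MK)$ such rounds.
3. *Neither holds.* Then productive gaps hold at least $3M/4$ candidates. Mark them and apply (11).

Since $2K+16/(\alpha K)\le12\alpha^{-1/2}$, this proves (9). ∎

### Proof of Theorems 5.1(ii) and 5.3(ii)

If $T<12$, both claims follow from $\mathrm{MSE}\le1/6$ and $\alpha\le1$. Otherwise, let $j_0$ be the largest integer with $(3/2)^{j_0}\le T/12$, and put $\ell_j=(2/3)^jN$. For DyadicUncertainty, set
$$G=\max\Big\{0,\ \big\lfloor\min\{10^{-6}\alpha^2T^3,\ \log_{3/2}(B/6)\}\big\rfloor\Big\}.$$
By (A), $\ell_{j_0+G}\ge1$. Let the rule run indefinitely. We show that epochs $\ell_1,\dots,\ell_{j_0+G}$ take at most $T$ rounds in total.

By the first bound of Lemma C.2, the first $j_0$ epochs take at most $3(3/2)^{j_0}\le T/4$ rounds. If $G\ge1$, sum (9) over the next $G$ epochs.

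- The terms $6N/(\ell_jB)$ sum to at most $18(3/2)^{j_0+G}/B\le T/4$.
- By (A), $G\le2\log B\le2\alpha^{-1/4}$. Hence $G^3\le4\cdot10^{-6}\alpha^{3/2}T^3$. The terms $1+12\alpha^{-1/2}$ therefore sum to at most $13G\alpha^{-1/2}\le T/4$.
- By Hölder's inequality and (7), the last terms sum to at most $(12G)^{1/3}(3/\alpha)^{2/3}\le T/4$.

After $T$ rounds, every gap thus has length at most $\ell_{j_0+G}$. Since $(3/2)^{j_0}>T/18$, equation (2) gives
$$\mathrm{MSE}\le\frac{\ell_{j_0+G}}{6N}\le\frac3T\left(\frac23\right)^G.$$
This proves Theorem 5.1(ii).

For any spreading rule, replace $10^{-6}\alpha^2T^3$ by $\alpha^{2/3}T/8$ in the definition of $G$, and use (8). The terms $1+3\alpha^{-2/3}$ sum to at most $T/2$, and the rest is unchanged. This proves Theorem 5.3(ii). ∎

## Appendix D: The cluster model

The *level* of node $c_i+j$ is $|j|$. A cluster is *fresh* if only its center is labeled, and *visited* otherwise.

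**Lemma D.1.** *There is $\kappa$, depending only on the radii, such that the following holds for $\theta\ge1$, all sufficiently large $\delta$, and every labeled set containing the centers. A node of level $j$ in a fresh cluster has variance within $\kappa\theta^{-2}$ of $j^2/\theta$. A node in a visited cluster has variance at most $\kappa\theta^{-2}$.*

*Proof.* First suppose that the clusters are independent. In a fresh cluster, the variance is $1-e^{-j^2/\theta}$.

In a visited cluster, predict the GP $f$ by the line through two labeled nodes. The error is $\sum_{i=1}^3a_if(x_i)$, where $\sum a_i=\sum a_ix_i=0$ and the $a_i$ are bounded in terms of the radii. Its variance is $\sum_{i,k}a_ia_ke^{-(x_i-x_k)^2/2\theta}$. The terms of order $1$ and $\theta^{-1}$ vanish, leaving $O(\theta^{-2})$. The posterior variance is no larger.

For fixed $\theta$, the covariance matrix converges to the positive definite block diagonal one as $\delta\to\infty$. The finitely many posterior variances converge with it. ∎

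Take $\theta>2\kappa$. Then the unlabeled nodes of fresh clusters are ranked by level, in some order within each level, and they outrank all other nodes.

### Proof of Theorem 5.5(i)

MaxUncertainty visits clusters in nonincreasing order of radius. Number them in that order. Suppose the competing rule visits $a\le BT$ clusters. By Lemma D.1, it suffices to show that MaxUncertainty visits clusters $1,\dots,a$ within $(2s+5)T$ rounds. By decreasing $T$, we may assume that a fresh cluster exists before each round of the competing rule.

**Blocks from the competing rule.** Let $z_t$ be the lowest level of a candidate in a fresh cluster in its round $t$, and put $z_0=\infty$. The set of fresh clusters only shrinks, so $z_t$ is nonincreasing. Define block $t$ by
$$P_t=\{i\le a:\ z_t\le n_i<z_{t-1}\}.$$
Every cluster that the rule visits has radius at least $z_T$. So the blocks partition $\{1,\dots,a\}$ into intervals.

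The clusters of $P_t$ are fresh before round $t$, and all their nodes of level above $z_t$ are candidates. Hence
$$2\sum_{i\in P_t}(n_i-z_t)\le rB.\tag{12}$$

**Rounds of MaxUncertainty.** Consider a round that visits clusters $i,\dots,i+k-1$, with $i\le a$. At most $T$ such rounds visit the last cluster of a block. Among the others, at most $4T$ have $k\ge B/4$.

In each remaining round, $k<B/4$, and clusters $i$ and $i+k$ belong to the same block. Put $\Delta=n_i-n_{i+k}$. All $B$ labeled nodes lie in the $k$ newly visited clusters and have level at least $n_{i+k}$. Thus $B\le2k(\Delta+1)$, which gives
$$k\Delta\ge B/4.\tag{13}$$

Fix a block $P_t$ with $J\ge1$ remaining rounds. Each labels at least $B/2$ nodes of level above $z_t$ in the block. By (12), $J\le2r$.

For the $j$-th of these rounds, let $k_j,\Delta_j$ be as above. Let $p_j$ be the position of its first cluster within the block. The level intervals $(n_{i+k},n_i]$ of these rounds are disjoint and lie above $z_t$. At least $p_j$ clusters of the block contain every level of the $j$-th interval. So (12) gives $\sum_jp_j\Delta_j\le rB/2$, and (13) gives
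$$\sum_jp_j/k_j\le2r.$$

Also $p_{j+1}\ge p_j+k_j$ and $p_J+k_J\le|P_t|$. Telescoping and the convexity of $y\mapsto\log(1+1/y)$ now give
$$\log|P_t|\ \ge\ \sum_j\log\Big(1+\frac{k_j}{p_j}\Big)\ \ge\ J\log\Big(1+\frac J{2r}\Big)\ \ge\ \frac{J^2}{2r},$$
where the last step uses $J\le2r$.

Thus $J\le\min\{2r,\sqrt{2r\log(1+|P_t|)}\}$. Sum over the blocks, using concavity and $\sum_t|P_t|\le BT$. The remaining rounds number at most
$$T\min\{2r,\sqrt{2r\log(1+B)}\}\le2sT.$$
Adding the $5T$ rounds set aside proves the claim. ∎

### Proof of Theorem 5.5(ii)

If $r<4$, then $s/12<1$, and one cluster of radius $B$ suffices. Otherwise put
$$G=\big\lfloor\min\{r/4,\tfrac12\log B\}\big\rfloor\ge1,\qquad q=\big\lfloor\sqrt{r/(4G)}\big\rfloor\ge1.$$
Then $qG\ge\sqrt{rG}/4\ge s/12$.

For $j=1,\dots,qG$, let $k_j=2^{\lfloor(j-1)/q\rfloor}$ and $\Delta_j=\lceil B/(2k_j)\rceil\le B/k_j$. Group $j$ consists of $k_j$ clusters of radius $\sum_{i\ge j}\Delta_i$.

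Group $j$ has $2k_j\Delta_j\ge B$ nodes whose levels exceed all levels in later groups. By Lemma A.2 with $M=B$, MaxUncertainty leaves the last group fresh after any number of rounds below $qG$. Its MSE is then $\Omega(\theta^{-1})$.

There are at most $q2^G\le B$ clusters. Since $k_1+\dots+k_j\le2qk_j$, the number of unlabeled nodes is
$$2\sum_j(k_1+\dots+k_j)\Delta_j\le4q^2GB\le rB.$$
So all of them are candidates for DiverseUncertainty.

Placing a center in every cluster shows that the optimal $B$-means cost is bounded independently of $\delta$. Every cluster therefore has an optimal center within a bounded distance. For large $\delta$, the candidate nearest that center lies in that cluster. One round thus visits every cluster, and Lemma D.1 gives MSE $O(\theta^{-2})$. ∎
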